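\documentclass[12pt,journal,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\LARGE Information Revelation and Intervention: Counterexamples and Short
Proofs of Corrected Results, with an Application to Flow Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager who allocates a shared resource must cope with users who can misreport
their needs and ignore instructions. Canzian, Xiao, Zame, Zorzi and van der Schaar
stated four conditions as necessary and sufficient for a manager equipped with an
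intervention device to do as well as it would with compliant users. We show that,
under their assumptions, the conditions are neither necessary nor sufficient. We
then give a corrected characterization, which needs no additional assumption and
has a proof of a few lines. The original conditions are recovered for mechanisms
that enforce obedience after false reports as well as true ones. Two companion
claims, on impossibility and on the optimal mechanism, also fail as stated. We
prove the first under additional monotonicity and regularity assumptions. We prove
the second, without a fixed point theorem, when types scale nonnegative utilities,
the device can reduce those utilities to zero, and the manager's objective is
concave. Finally, we show that in flow control with at least two users and two
types, affine intervention rules never attain the benchmark, while maximum
punishment rules attain it under the original hypotheses on the spacing of types
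and the rate of the device.
\end{abstract}

\section{Introduction}

Whoever manages a shared resource depends on its users in two ways. They hold the
information that determines the best allocation, and they take the actions that
carry it out. With compliant users the manager collects the information, issues
instructions and obtains its \emph{benchmark optimum}. A self-interested user,
however, may lie, may disobey, or may lie in order to make disobedience more
rewarding. The last of these is called a \emph{double deviation}.

Economists treat such problems in Myerson's framework of coordination mechanisms
\cite{Myerson}, whose incentive constraints cover all three kinds of deviation.
Canzian, Xiao, Zame, Zorzi and van der Schaar \cite{CXZZS} added to this framework
an \emph{intervention device}, which observes the users' actions and can punish
them. Their main result \cite[Prop.~1]{CXZZS} says that the benchmark is attained
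exactly when the optimal actions are suggested and two separate tests are passed:
no obedient user gains by lying, and the mere threat of punishment makes users
obey when types are known.

This paper looks for the simplest proof of that characterization. \emph{The
statement as printed cannot be proved, because both of its implications are
false.} We give counterexamples that satisfy all the assumptions of \cite{CXZZS},
and we prove a corrected statement in the same generality. The two tests become
one: what a user can gain by disobeying after a report must not exceed what it
loses by making that report. The proof consists of one sum of nonnegative terms
and one subtraction, in place of the case analysis in \cite[App.~A]{CXZZS}. We
also correct the results that accompany the characterization; see
Table~\ref{tab}. Two of these corrections require assumptions not made in
\cite{CXZZS}. In one of them, minimizing total resource usage replaces the appeal
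to Kakutani's theorem in \cite[App.~B]{CXZZS}.\footnote{All our comments concern
the arXiv text \cite{CXZZS}. Its authors later published related journal articles,
including \cite{Journal}, whose statements we have not compared with it.}

The ideas we use come from two literatures. In mechanism design, double deviations
are well understood, and our characterization is an elementary rearrangement of
the constraints in \cite{Myerson}. Recent treatments in other models include
\cite{BDH} and \cite{BKM}. Bonatti, Dahleh and Horel \cite{BDH} also recall from
their earlier work that honesty and obedience can be checked separately when the
type multiplies the payoff, which is the structure we assume in
Section~\ref{sec:opt}. The fact that wasteful punishment can help to screen types,
which drives Example~\ref{ex:burn}, is familiar from work on money burning
\cite{HR,AE}.

In communication engineering, the closest work after \cite{CXZZS} is that of Park
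and van der Schaar \cite{PS}. They show that maximum punishment rules suffice
under complete information and perfect monitoring, and we borrow both the rules
and the argument. Lemma~\ref{lem:min} adapts a standard observation in power
control: the least feasible power vector meets every quality target with equality
(see, e.g., \cite{Yates}). Our contribution consists of the counterexamples and of
the corrections to \cite{CXZZS} obtained with these tools.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} treats maximum
efficiency and optimal mechanisms, Section~\ref{sec:flow} treats flow control, and
Section~\ref{sec:end} concludes. Two longer calculations are in the appendices.

\begin{table}[t]
\centering
\begin{tabular}{|m{4.3cm}|m{2.3cm}|m{2.2cm}|m{5.2cm}|}
\hline
\textbf{Claim in \cite{CXZZS}} & \textbf{Refuted by} & \textbf{Replaced by} &
\textbf{What changes}\\ \hline
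Characterization (Prop.~1) & Examples \ref{ex:if}, \ref{ex:onlyif} &
Proposition \ref{prop:main} & The conditions; no assumption is added\\ \hline
Impossibility (Prop.~2) & Example \ref{ex:fine} & Proposition \ref{prop:fine} &
Monotonicity and regularity are assumed\\ \hline
Optimal mechanism (Lemma~4, Prop.~5) & Example \ref{ex:burn} &
Proposition \ref{prop:opt} & \textbf{B1}--\textbf{B4} are assumed\\ \hline
Flow control (Prop.~11) & Proposition \ref{prop:affine} &
Proposition \ref{prop:flow} & Maximum punishment replaces affine rules\\ \hline
\end{tabular}
\caption{The original claims and their corrected forms.}
\label{tab}
\end{table}

\section{Coordination mechanisms with private information and intervention}
\label{sec:model}

We use the model of \cite{CXZZS}. User $i\in\{1,\dots,n\}$ privately knows a type
$t_i$ in a finite set $T_i\subset\mathbb{R}$ and chooses an action
$d_i\in D_i=[d_i^{min},d_i^{max}]$. We write $T$ and $D$ for the product sets and
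$\mathcal{T}$ for the smallest box containing $T$. Types have a common prior $P$,
with $P(t)>0$ for all $t\in T$. The device observes $d\in D$ and then takes an
action $d_0$ in a compact interval $D_0$. Utilities are $U_i(d_0,d,t)$, where
$t\in\mathcal{T}$ and $i=0$ denotes the manager.

\subsection{Assumptions on the utilities}

In \cite{CXZZS} it is assumed that, for $t\in\mathcal{T}$,
\begin{itemize}
\item[\textbf{A1}:] a single action $d_0^*$, read as no intervention, is the
unique maximizer of $U_0(\cdot,d,t)$ for all $d$ and $t$;
\item[\textbf{A2}:] $U_0(d_0^*,\cdot,t)$ has a unique maximizer $d^*(t)$;
\item[\textbf{A3}:] $\partial d_i^*/\partial t_i$ exists and is positive.
\end{itemize}
It is also assumed that, for $t\in T$, the users' utilities $U_i(d_0^*,\cdot,t)$
are twice differentiable and
\begin{itemize}
\item[\textbf{A4}:] are quasi-concave in $d_i$, with unique best responses;
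\item[\textbf{A5}:] satisfy $\partial^2U_i/\partial d_i\partial d_j\le0$ for
$j\ne i$;
\item[\textbf{A6}:] have a Nash equilibrium $d^{NE}(t)\ge d^*(t)$, with strict
inequality for some type of some user.
\end{itemize}
Our four examples satisfy \textbf{A1}--\textbf{A6}. Our characterization uses only
the following consequence of \textbf{A1} and \textbf{A2}:
\begin{itemize}
\item[\textbf{U}:] for each $t\in\mathcal{T}$, the pair $(d_0^*,d^*(t))$ is the
unique maximizer of $U_0(\cdot,\cdot,t)$ on $D_0\times D$.
\end{itemize}

\subsection{Enforcing actions under complete information}

The device has a set $\F$ of \emph{intervention rules} $f:D\to D_0$. A
\emph{randomized rule} is a finitely supported distribution on
$\F$.\footnote{The set $\F$ may be finite or infinite. It is introduced as finite
in \cite{CXZZS}, but infinite sets are later allowed there and are used for flow
control.}

\begin{defn}
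A randomized rule $\pi$ sustains $d$ at $t$ if $d$ is a Nash equilibrium of the
game with payoffs $x\mapsto\sum_f\pi(f)U_i(f(x),x,t)$. It does so without
intervention if, in addition, $f(d)=d_0^*$ whenever $\pi(f)>0$.
\end{defn}

An action $d_0^M$ is \emph{harshest} if $U_i(d_0^M,d,t)\le U_i(d_0,d,t)$ for all
users $i$ and all $d_0,d,t$. Given such an action, the \emph{maximum punishment
rule} $f_x$ with target $x\in D$ \cite{PS} takes the value $d_0^*$ at $x$ and the
value $d_0^M$ everywhere else. In all our examples $d_0^*=0$ and
$d_0^M=\max D_0$.

\subsection{Direct mechanisms under incomplete information}

In a \emph{direct mechanism} $(d^S,\pi)$ the users submit a profile $r\in T$ of
reports. User $i$ is then told its suggested action $d_i^S(r)$, the users act, and
the device applies a rule drawn from $\pi(\cdot\mid r)$. Put
\[
\overline U_i^{\,r}(d,t)=\sum_f\pi(f\mid r)\,U_i(f(d),d,t).
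\]
Whenever user $i$ has type $\tau$ and reports $\hat\tau$, we write
\[
t=(\tau,t_{-i}),\qquad r=(\hat\tau,t_{-i}),
\]
and $\E_\tau$ denotes expectation over $t_{-i}$ given $t_i=\tau$. Suppose this
user responds to its suggestion through a map $\delta:D_i\to D_i$, while the other
users are honest and obedient. Its expected utility is
\[
W_i(\tau,\hat\tau,\delta)=
\E_\tau\,\overline U_i^{\,r}\bigl(\delta(d_i^S(r)),d_{-i}^S(r),t\bigr).
\]
The mechanism is \emph{incentive compatible} if
\begin{equation}\label{eq:ic}
W_i(\tau,\hat\tau,\delta)\le W_i(\tau,\tau,\id)
\qquad\text{for all } i,\tau,\hat\tau,\delta .
\end{equation}

\begin{defn}
A direct mechanism is silent if $f(d^S(r))=d_0^*$ whenever $\pi(f\mid r)>0$. It is
enforcing if obedience is optimal after every report, true or false:
\[
\overline U_i^{\,r}(x,d^S_{-i}(r),t)\le\overline U_i^{\,r}(d^S(r),t)
\qquad\text{for all } i,\tau,\hat\tau,t_{-i}\text{ and }x\in D_i .
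\]
\end{defn}

\section{Maximum efficiency and optimal direct mechanisms}\label{sec:main}

The manager's expected utility and its benchmark are
\[
V_0=\sum_tP(t)\,\overline U_0^{\,t}(d^S(t),t),\qquad
V_0^{ME}=\sum_tP(t)\,U_0(d_0^*,d^*(t),t).
\]
An incentive compatible direct mechanism is \emph{optimal} if no other has a
larger $V_0$. It is a \emph{maximum efficiency mechanism} if $V_0=V_0^{ME}$.

\subsection{Properties of maximum efficiency mechanisms}

Define the \emph{loss from lying} and the \emph{gain from disobeying} by
\begin{align*}
L_i(\tau,\hat\tau)&=\E_\tau\bigl[U_i(d_0^*,d^*(t),t)-U_i(d_0^*,d^*(r),t)\bigr],\\
G_i(\tau,\hat\tau)&=\sup_\delta W_i(\tau,\hat\tau,\delta)-W_i(\tau,\hat\tau,\id)
\;\ge0 .
\end{align*}
The claim of \cite[Prop.~1]{CXZZS} is that $(d^S,\pi)$ is a maximum efficiency
mechanism if and only if
\begin{itemize}
\item[\textbf{C1}:] for each $t\in T$, some randomized rule sustains $d^*(t)$ at
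$t$ without intervention;
\item[\textbf{C2}:] $L_i(\tau,\hat\tau)\ge0$ for all $i,\tau,\hat\tau$;
\item[\textbf{C3}:] $d^S=d^*$;
\item[\textbf{C4}:] for each $t\in T$, $\pi(\cdot\mid t)$ sustains $d^*(t)$ at $t$
without intervention.
\end{itemize}
The correct statement is the following.

\begin{proposition}\label{prop:main}
Assume \textbf{U}. A direct mechanism is a maximum efficiency mechanism if and
only if
\begin{itemize}
\item[(a)] it is silent and $d^S=d^*$; and
\item[(b)] $G_i(\tau,\hat\tau)\le L_i(\tau,\hat\tau)$ for all $i,\tau,\hat\tau$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
We have
\[
V_0^{ME}-V_0=\sum_{t,f}P(t)\,\pi(f\mid t)
\Bigl[U_0(d_0^*,d^*(t),t)-U_0\bigl(f(d^S(t)),d^S(t),t\bigr)\Bigr].
\]
By \textbf{U}, each bracket is nonnegative, and it vanishes exactly when
$(f(d^S(t)),d^S(t))=(d_0^*,d^*(t))$. Since $P>0$, the equality $V_0=V_0^{ME}$ is
equivalent to (a). Under (a),
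\[
W_i(\tau,\tau,\id)-W_i(\tau,\hat\tau,\id)=L_i(\tau,\hat\tau).
\]
Subtracting $W_i(\tau,\hat\tau,\id)$ from both sides of \eqref{eq:ic} therefore
shows that \eqref{eq:ic} is equivalent to (b).
\end{IEEEproof}

\textit{Interpretation:} \textbf{C2} says that the right side of (b) is
nonnegative, and \textbf{C4} makes the left side vanish when $\hat\tau=\tau$.
Neither bounds the left side when $\hat\tau\ne\tau$. In another respect
\textbf{C4} asks too much, since it requires obedience from a user who knows $t$,
whereas a user knows only its own type and suggestion. The next result gives
circumstances in which these differences disappear, together with a test for
existence.

\begin{corollary}\label{cor}
Assume \textbf{U}.
\begin{itemize}
\item[(i)] An enforcing mechanism is a maximum efficiency mechanism if and only if
\textbf{C1}--\textbf{C4} hold.
\item[(ii)] Every maximum efficiency mechanism satisfies \textbf{C2} and
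\textbf{C3}. It also satisfies \textbf{C1} and \textbf{C4} if each map
$t_{-i}\mapsto d_i^*(\tau,t_{-i})$ is injective on $T_{-i}$.
\item[(iii)] Suppose there is a harshest action and $f_{d^*(r)}\in\F$ for all
$r\in T$. Then a maximum efficiency mechanism exists if and only if (b) holds for
the mechanism that suggests $d^*(r)$ and applies $f_{d^*(r)}$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Note that \textbf{C4} implies \textbf{C1}.

(i) In an enforcing mechanism $G_i=0$, and $\pi(\cdot\mid t)$ sustains $d^S(t)$ at
$t$. Hence (b) is \textbf{C2}, and (a) is \textbf{C3} together with \textbf{C4}.

(ii) Condition (a) contains \textbf{C3}, and $0\le G_i\le L_i$ gives \textbf{C2}.
Moreover $G_i(\tau,\tau)\le L_i(\tau,\tau)=0$. Under injectivity, $\delta$ can
change the action at any single $t_{-i}$ and nowhere else. No such change is
profitable, and together with silence this is \textbf{C4}.

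(iii) In a maximum efficiency mechanism, replace each $\pi(\cdot\mid r)$ by
$f_{d^*(r)}$. This preserves (a) and does not increase any $G_i$. The converse is
Proposition~\ref{prop:main}.
\end{IEEEproof}

Without such qualifications both implications of \cite[Prop.~1]{CXZZS} fail. So
does the accompanying assertion that \textbf{C1} and \textbf{C2} characterize the
existence of a maximum efficiency mechanism.

\begin{example}[The conditions are not sufficient]\label{ex:if}
Let $n=2$, $T_1=\{1,9\}$, $T_2=\{1\}$, $D_1=D_2=[0,12]$, $D_0=[0,1]$ and
\[
U_i=d_i^{t_i}(12-d_0-d_1-d_2),\qquad U_0=\sqrt{U_1^+U_2^+}-d_0,
\]
where $x^+=\max\{x,0\}$. The term $-d_0$ ensures \textbf{A1}. Apart from it, this
is the flow control model of Section~\ref{sec:form}, where
\textbf{A2}--\textbf{A6} are checked. By \eqref{eq:dstar}, $d^*(1,1)=(3,3)$ and
$d^*(9,1)=(9,1)$. Let $\F$ be any set of rules containing $f_{(3,3)}$ and
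$f_{(9,1)}$. Suggest $d^*(r)$ and apply $f_{d^*(r)}$.

At $t=(1,1)$ each user gets $18$ by obeying, and $x(8-x)\le16$ by choosing another
action $x$. At $t=(9,1)$ user 1 gets $2\cdot9^9$ by obeying and
$x^9(10-x)\le9^9$ otherwise, while user 2 gets $2$ by obeying and $x(2-x)\le1$
otherwise. If user 1 lies and obeys, it gets $18$ when its type is 1 and
$6\cdot3^9<2\cdot9^9$ when its type is 9. Thus \textbf{C1}--\textbf{C4} hold.

However, in any mechanism with $d^S=d^*$, user 1 of type 1 can report 9 and then
choose the action 3. This yields at least $3(12-1-3-1)=21>18$. Hence no maximum
efficiency mechanism exists.
\end{example}

\begin{example}[The conditions are not necessary]\label{ex:onlyif}
Let $n=2$, with independent types uniform on $\{0,2\}$. Let $D_1=D_2=[0,3]$,
$D_0=[0,2]$ and
\[
U_i=-(d_i-t_i-1)^2-d_0,\qquad U_0=-(d_1-t_1)^2-(d_2-t_2)^2-d_0 .
\]
Then \textbf{A1}--\textbf{A6} hold, with $d_i^*=t_i$ and $d_i^{NE}=t_i+1$. Let
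$\F$ consist of $f_{(0,0)}$, $f_{(2,2)}$ and the zero rule. Suggest $r$, and apply
$f_r$ if $r_1=r_2$ and the zero rule otherwise.

An honest and obedient user gets $-1$, and an obedient liar gets $-1$ or $-9$. The
suggestion says nothing about the other user's type. A disobedient user therefore
loses $2$ with probability $1/2$, and expects at most $-1$. So this is a maximum
efficiency mechanism. Yet at $t=(0,2)$ only the zero rule vanishes at $d^*(t)$,
and it does not sustain $d^*(t)$. Both \textbf{C1} and \textbf{C4} fail.
\end{example}

According to \cite[Prop.~2]{CXZZS}, the benchmark is unattainable once the gaps
between consecutive types fall below a threshold.\footnote{The threshold must stay
fixed as the type sets are refined. Otherwise it could be chosen below the largest
gap, and the claim would be empty.} This is true under further hypotheses.

\begin{proposition}\label{prop:fine}
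Fix the box $\mathcal{T}$ and utilities satisfying \textbf{U}, with $d^*$
continuous on $\mathcal{T}$. Suppose that, for some user $k$,
\begin{itemize}
\item[(i)] $U_k(d_0^*,d,t)$ is nonincreasing in $d_{-k}$;
\item[(ii)] $d_k^*$ is strictly increasing in $t_k$, and $d_{-k}^*$ is
nonincreasing in $t_k$;
\item[(iii)] $\partial U_k(d_0^*,d,t)/\partial d_k>0$ on a neighborhood of
$\{(d^*(t),t):t\in\mathcal{T}\}$ in $D\times\mathcal{T}$.
\end{itemize}
Then there is $\zeta>0$, independent of $T$, $P$ and $\F$, such that no maximum
efficiency mechanism exists if $T_k$ contains types with
$\tau<\hat\tau\le\tau+\zeta$.
\end{proposition}

\begin{IEEEproof}
By (iii) and compactness there is $\varepsilon>0$ such that, for every
$t\in\mathcal{T}$, the function $x\mapsto U_k(d_0^*,x,d^*_{-k}(t),t)$ is strictly
increasing within distance $\varepsilon$ of $d_k^*(t)$. By uniform continuity,
choose $\zeta$ so that changing $t_k$ by at most $\zeta$ changes $d_k^*$ by at
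most $\varepsilon$. Then (i) and (ii) give, for every $t_{-k}$,
\[
U_k(d_0^*,d^*(r),t)\ge U_k(d_0^*,d_k^*(r),d^*_{-k}(t),t)>U_k(d_0^*,d^*(t),t).
\]
Thus $L_k(\tau,\hat\tau)<0$, and (b) fails.
\end{IEEEproof}

\textit{Interpretation:} a small exaggeration raises the user's own allocation. It
is profitable unless it also raises the allocations of the others, a possibility
that \textbf{A1}--\textbf{A6} leave open.

\begin{example}[The benchmark with arbitrarily close types]\label{ex:fine}
Let $n=2$, $\mathcal{T}=[0,1]^2$, $D_0=D_1=D_2=[0,3]$, $s=t_1+t_2$ and
\[
U_i=(s+1)d_i-d_i^2/2-d_j-d_0\quad(j\ne i),\qquad U_0=U_1+U_2 .
\]
Then \textbf{A1}--\textbf{A6} hold, with $d^*=(s,s)$ and $d^{NE}=(s+1,s+1)$.
Suggest $d^*(r)$ and always apply $f(d)=|d_1-d_2|$. This mechanism is silent. For
every $d$,
\[
U_i(f(d),d,t)=sd_i-d_i^2/2+(d_i-d_j)-|d_i-d_j|\le s^2/2,
\]
with equality under honest and obedient play. The benchmark is therefore attained
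however fine the type sets are.
\end{example}

\subsection{Properties of optimal mechanisms}\label{sec:opt}

It is claimed in \cite[Lemma~4, Prop.~5]{CXZZS} that some optimal mechanism is
silent, so that suggestions and threats can be designed separately. Three further
assumptions are made there: $U_0$ is a function of the users' utilities; every
$d\le d^{NE}(t)$ can be sustained at $t$ without intervention; and
$U_i(d_0^*,d,t)=0$ when $d_i=d_i^{min}$. The argument uses Kakutani's theorem to
replace punishment by lower actions that give the users the same utilities. Such
actions can be found directly.

\begin{lemma}\label{lem:min}
Let $v_1,\dots,v_n:D\to\mathbb{R}$ be continuous, with $v_i$ nonincreasing in
$d_{-i}$ and equal to zero when $d_i=d_i^{min}$. If $d\in D$ and
$0\le a_i\le v_i(d)$ for all $i$, then some $x\in D$ has $v_i(x)=a_i$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Let $x$ minimize $\sum_ix_i$ on the nonempty compact set
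$\{x\in D:v_i(x)\ge a_i\text{ for all }i\}$. Suppose $v_i(x)>a_i$ for some $i$.
Then $x_i>d_i^{min}$. A small decrease in $x_i$ preserves the $i$th inequality by
continuity and the others by monotonicity, contradicting minimality.
\end{IEEEproof}

Matching the utilities of honest users need not match those of liars. It does when
types only scale utilities. In place of our earlier assumptions, suppose that
there are actions $d_0^*,d_0^M\in D_0$ such that
\begin{itemize}
\item[\textbf{B1}:] $U_i(d_0,d,t)=w_i(t)u_i(d_0,d)$ for each user $i$, where
$w_i>0$ and
\[
0=u_i(d_0^M,d)\le u_i(d_0,d)\le u_i(d_0^*,d)\qquad\text{for all }d_0,d;
\]
\item[\textbf{B2}:] the functions $v_i=u_i(d_0^*,\cdot)$ are as in
Lemma~\ref{lem:min};
\item[\textbf{B3}:] $U_0=\Phi(U_1,\dots,U_n)$, with $\Phi$ continuous and concave
on $\mathbb{R}_+^n$;
\item[\textbf{B4}:] $\F$ contains $f_x$ for every $x\in D$.
\end{itemize}
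For instance, random access with a jammer, where actions lie in $[0,1]$ and
$u_i=(1-d_0)d_i\prod_{j\ne0,i}(1-d_j)$, satisfies \textbf{B1} and \textbf{B2}.
Consider the problem
\begin{equation}\label{eq:prog}
\begin{aligned}
&\max_{x:T\to D}\ \sum_tP(t)\,U_0(d_0^*,x(t),t)\\
&\text{subject to}\quad
\E_\tau U_i(d_0^*,x(t),t)\ge\E_\tau U_i(d_0^*,x(r),t)
\quad\text{for all }i,\tau,\hat\tau .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:opt}
Under \textbf{B1}--\textbf{B4}, problem \eqref{eq:prog} has a solution. For any
solution $x$, the mechanism that suggests $x(r)$ and applies $f_{x(r)}$ is silent,
enforcing and optimal.
\end{proposition}

\begin{IEEEproof}
The objective is continuous. The feasible set is compact and contains the constant
maps, so a solution exists. For feasible $x$ the stated mechanism is silent, and
it is enforcing because disobedience yields the lowest possible utility, zero. The
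constraints in \eqref{eq:prog} then give \eqref{eq:ic}.

Now let $(d^S,\pi)$ be any incentive compatible mechanism. By \textbf{B1} and
Lemma~\ref{lem:min}, for each $r\in T$ there is $y(r)\in D$ such that
\[
v_i(y(r))=\sum_f\pi(f\mid r)\,u_i\bigl(f(d^S(r)),d^S(r)\bigr)
\qquad\text{for all users }i.
\]
Multiplying by $w_i(t)$ gives
$U_i(d_0^*,y(r),t)=\overline U_i^{\,r}(d^S(r),t)$ for \emph{all} $r$ and $t$. So
$y$ is feasible, by \eqref{eq:ic} with $\delta=\id$. Jensen's inequality gives
$U_0(d_0^*,y(t),t)\ge\overline U_0^{\,t}(d^S(t),t)$. Hence $V_0$ is at most the
value of \eqref{eq:prog}.
\end{IEEEproof}

Under the assumptions of \cite{CXZZS} alone, the manager may need to intervene
even when everyone is honest and obedient.

\begin{example}[No silent mechanism is optimal]\label{ex:burn}
Let $n=2$, $T_1=\{1,2\}$, $T_2=\{1\}$, $D_1=D_2=[0,20]$ and
$D_0=[0,16000/\varepsilon]$, where $0<\varepsilon\le1$. Let $\F$ contain all
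rules, and put
\[
U_1=d_1^{t_1}(20-d_1-d_2)-\varepsilon^{t_1-1}d_0,\qquad
U_2=d_2^{t_2}(20-d_1-d_2)-\varepsilon d_0 .
\]
Let $U_0=\sqrt{U_1U_2}$ if $U_1,U_2\ge0$, and $U_0=\min\{U_1,U_2\}$ otherwise.
Then \textbf{A1}--\textbf{A6} and the three further assumptions hold, but for
small $\varepsilon$ no silent mechanism is optimal. See Appendix~\ref{app:burn}.
\end{example}

\section{Application to flow control}\label{sec:flow}

\subsection{The flow control problem}\label{sec:form}

In the queueing model of \cite[Sec.~V]{CXZZS}, $n\ge2$ users with positive types
send traffic at rates $d_i\in[0,\mu]$ to a server of capacity $\mu$. The device
adds traffic at a rate $d_0\in[0,d_0^M]$. With
$\lambda=d_0+d_1+\dots+d_n$, the utilities are
\[
U_i=d_i^{t_i}(\mu-\lambda),\qquad
U_0=(\mu-\lambda)^+\prod_{i=1}^nd_i^{t_i/n}.
\]
Where $U_0$ is positive, it is strictly decreasing in $d_0$ and its logarithm is
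strictly concave in $d$. The first-order conditions $nd_i=t_i(\mu-\lambda)$ thus
give \textbf{U}, \textbf{A2} and \textbf{A3}, with
\begin{equation}\label{eq:dstar}
d_0^*=0,\qquad d_i^*(t)=\frac{t_i\mu}{n+\sum_jt_j}.
\end{equation}
On $x\ge0$, the function $x^\tau(C-x)$ is strictly decreasing if $C\le0$. If $C>0$
it rises until $x=\tau C/(1+\tau)$ and then falls. Hence
\begin{equation}\label{eq:br}
\max_{x\ge0}x^\tau(C-x)=\tau^\tau\Bigl(\frac{C^+}{1+\tau}\Bigr)^{1+\tau}.
\end{equation}
This shape gives \textbf{A4}. It also gives \textbf{A6}, with
$d_i^{NE}=t_i\mu/(1+\sum_jt_j)$. For integer types, as in Examples~\ref{ex:if}
and~\ref{ex:burn}, $U_i$ is a polynomial with cross derivatives
$-t_id_i^{t_i-1}\le0$, so differentiability and \textbf{A5} hold on all of $D$.

\subsection{The flow control game with intervention}

From now on the users share a type set $\{\tau_1<\dots<\tau_m\}$ with $m\ge2$. The
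device in \cite{CXZZS} uses \emph{affine rules}, obtained by truncating
$\sum_ic_i(d_i-\tilde d_i)$ to $[0,d_0^M]$, where $c_i\ge0$. It is claimed in
\cite[Prop.~11, App.~E]{CXZZS} that these rules attain the benchmark if
$d_0^M\ge\mu/(1+\tau_1)$ and
\begin{equation}\label{eq:space}
\Bigl(\frac{a+\tau_{l+1}}{a+\tau_l}\Bigr)^{\tau_l+1}
\Bigl(\frac{\tau_l}{\tau_{l+1}}\Bigr)^{\tau_l}\ge1
\quad\text{for all }l<m\text{ and all }t_{-i},
\quad\text{where }a=n+\sum_{j\ne i}t_j .
\end{equation}
Condition \eqref{eq:space} can be met: for $n=2$ and types $\{0.1,1\}$ it reduces
to $(40/31)^{11}\ge10$, which is true. The conclusion, however, never holds.

\begin{proposition}\label{prop:affine}
In flow control with $n,m\ge2$, suppose every rule in $\F$ is nondecreasing in
each rate, as affine rules are. Then no maximum efficiency mechanism exists.
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:main}, such a mechanism would be silent with $d^S=d^*$.
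Let user $i$ of type $\tau=\tau_1$ report $\hat\tau=\tau_2$. Its suggestion
$\hat\tau\mu/(a+\hat\tau)$ reveals $a$, so it can transmit at the lower rate
$\tau\mu/(a+\tau)=d_i^*(t)$ that honesty would have brought. By silence and
monotonicity the device does not intervene. By \eqref{eq:dstar} the lie has
strictly lowered every other user's rate. So user $i$ gains for every $t_{-i}$,
contradicting \eqref{eq:ic}.
\end{IEEEproof}

\textit{Interpretation:} a user can claim capacity and leave it idle, which
shortens its delay. The device must therefore also punish rates below the
suggestion. Maximum punishment rules do so, and with them the original hypotheses
suffice.

\begin{proposition}\label{prop:flow}
In flow control with $n,m\ge2$, suppose that $d_0^M\ge\mu/(1+\tau_1)$, that
\eqref{eq:space} holds, and that $f_{d^*(r)}\in\F$ for all $r\in T$. Then the
mechanism that suggests $d^*(r)$ and applies $f_{d^*(r)}$ is a maximum efficiency
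mechanism, for every prior.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:flow}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

Separate tests of honesty and obedience do not decide whether a manager with an
intervention device can reach its benchmark. When the manager's optimum is unique,
the question is settled by comparing, for each type and report, the gain from
disobeying with the loss from lying. This comparison yields the characterization
of \cite{CXZZS} for enforcing mechanisms, and their impossibility result under
added monotonicity and regularity assumptions. Under \textbf{B1}--\textbf{B4}, an
elementary minimization shows that an optimal mechanism can be silent. Flow
control does not satisfy \textbf{B1}, and we have not determined whether silent
mechanisms are optimal there when the benchmark is out of reach.

\appendices

\section{Verification of Example \ref{ex:burn}}\label{app:burn}

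The manager's utility is a continuous function of $(U_1,U_2)$ that strictly
decreases when both arguments do. This gives \textbf{A1}. At $d_0=0$ the users
have the flow control utilities with $\mu=20$, and $U_0^+$ is the flow control
objective. So \textbf{A2}--\textbf{A6} hold, with $d^*(1,1)=(5,5)$ and
$d^*(2,1)=(8,4)$. Also at $d_0=0$, each $U_i$ lies in $[-8000,8000]$ and vanishes
when $d_i=0$. The harshest action costs each user at least $16000$, so $f_x$
sustains $x$ without intervention for every $x\in D$ and $t\in T$. All the
assumptions therefore hold.

Fix the prior. The suggestions of a silent incentive compatible mechanism satisfy
the constraints in \eqref{eq:prog}. These define a compact set that does not
depend on $\varepsilon$. The set excludes $d^*$, under which user 1 of type 1 gets
$50$ by honesty and $64$ by lying. The objective in \eqref{eq:prog} is continuous,
independent of $\varepsilon$, and maximized among all maps only by $d^*$. Hence
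there is $\gamma>0$, independent of $\varepsilon$, such that every silent
incentive compatible mechanism has $V_0\le V_0^{ME}-\gamma$.

Now suggest $d^*(r)$ and answer disobedience with the harshest action. After
obedience, take $d_0=0$ if $r_1=1$ and $d_0=14$ if $r_1=2$. When user 1 obeys, type
1 gets $50$ from either report, while type 2 gets $512-14\varepsilon$ by honesty
and $250$ by lying. When user 2 obeys, it gets $50$ or $32-14\varepsilon$. All
these utilities are positive, and disobedience gives a negative one. The mechanism
is thus incentive compatible, and
\[
V_0=50\,P(1,1)+\sqrt{(512-14\varepsilon)(32-14\varepsilon)}\;P(2,1)
\longrightarrow V_0^{ME}\qquad\text{as }\varepsilon\to0 .
\]
For small $\varepsilon$ this exceeds $V_0^{ME}-\gamma$.

\section{Proof of Proposition \ref{prop:flow}}\label{app:flow}

\begin{IEEEproof}
The mechanism is silent and suggests $d^*$, so only \eqref{eq:ic} needs proof.
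Rescale rates so that $\mu=1$. Fix $i$ and $t_{-i}$, and put
$s=\sum_{j\ne i}t_j$ and $a=n+s$. We show that no deviation pays even if user $i$
knows $t_{-i}$.

\emph{Obedient play.} This calculation follows \cite[App.~E]{CXZZS}. A user of
type $\tau$ who reports $y$ and obeys gets
\[
h_\tau(y)=\frac{n\,y^\tau}{(a+y)^{1+\tau}} .
\]
The logarithmic derivative is $(a\tau-y)/(y(a+y))$. So $h_\tau$ strictly increases
up to $a\tau>\tau$ and decreases afterwards, and lower reports do not pay.
Condition \eqref{eq:space} says that
$h_{\tau_l}(\tau_{l+1})\le h_{\tau_l}(\tau_l)$. This forces
\begin{equation}\label{eq:gap}
\tau_{l+1}>a\tau_l\qquad(l<m).
\end{equation}
Reports above $\tau_{l+1}$ are therefore worse still for type $\tau_l$, and higher
reports do not pay either.

\emph{Disobedient play.} Inequality \eqref{eq:gap} holds for every choice of
$t_{-i}$. Choosing all other types equal to $\tau_m$ gives
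$\tau_l<\tau_m/(n+(n-1)\tau_m)$ for $l<m$. Consequently
\begin{equation}\label{eq:small}
\tau_l<\frac1{n-1}\quad(l<m),\qquad
1-d_0^M\le\frac{\tau_1}{1+\tau_1}<\frac{\tau_m}{n+n\tau_m}<\frac1n .
\end{equation}
A user of type $\tau$ who reports $\hat\tau$ and then disobeys with rate $x$ gets
$x^\tau(C-x)$, where
\[
C=1-d_0^M-\frac{s}{n+s+\hat\tau}.
\]
By \eqref{eq:br}, this is at most $h_\tau(\tau)$ provided that
\begin{equation}\label{eq:goal}
C\,(a+\tau)\le(1+\tau)\,n^{1/(1+\tau)} .
\end{equation}
If another user has type $\tau_m$, then $s\ge\tau_m\ge\hat\tau$, so
\[
\frac{s}{n+s+\hat\tau}\ge\frac{\tau_m}{n+2\tau_m}\ge\frac{\tau_m}{n+n\tau_m}.
\]
In this case $C<0$ by \eqref{eq:small}, and \eqref{eq:goal} holds. Otherwise
\eqref{eq:small} gives $s<1$ and $C<1/n$. Then
\[
C\,(a+\tau)<\frac{n+1+\tau}{n}\le1+\tau+\ln n\le(1+\tau)\,n^{1/(1+\tau)},
\]
where we used $1/n\le\ln n$ for $n\ge2$, and $1+z\le e^z$ with
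$z=(\ln n)/(1+\tau)$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{Myerson}
R.~B. Myerson, ``Optimal coordination mechanisms in generalized principal-agent
problems,'' \emph{Journal of Mathematical Economics}, vol.~10, pp.~67--81, 1982.

\bibitem{CXZZS}
L.~Canzian, Y.~Xiao, W.~Zame, M.~Zorzi, and M.~van~der Schaar, ``Designing
information revelation and intervention with an application to flow control,''
arXiv:1207.4044, 2012.

\bibitem{Journal}
L.~Canzian, Y.~Xiao, W.~Zame, M.~Zorzi, and M.~van~der Schaar, ``Intervention with
private information, imperfect monitoring and costly communication,''
\emph{IEEE Trans. Commun.}, vol.~61, 2013.

\bibitem{BDH}
A.~Bonatti, M.~A. Dahleh, and T.~Horel, ``Information design with elicitation and
strategic coordination,'' arXiv:2302.12223.

\bibitem{BKM}
D.~Bergemann, A.~Koh, and S.~Morris, ``Mechanism design for alignment and
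control,'' arXiv:2609.01595, 2026.

\bibitem{HR}
J.~D. Hartline and T.~Roughgarden, ``Optimal mechanism design and money burning,''
in \emph{Proc. ACM STOC}, 2008; arXiv:0804.2097.

\bibitem{AE}
A.~Ambrus and G.~Egorov, ``Delegation and nonmonetary incentives,'' working paper,
Harvard University, 2009.

\bibitem{PS}
J.~Park and M.~van~der Schaar, ``Intervention mechanism design for networks with
selfish users,'' arXiv:1008.0147, 2010.

\bibitem{Yates}
R.~D. Yates, ``A framework for uplink power control in cellular radio systems,''
\emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7, pp.~1341--1347, 1995.

\end{thebibliography}

\end{document}
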